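\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Sharp Positivity Threshold for\\ Sublinear Time Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much positivity a matrix needs for \emph{relative-error} low-rank
approximation in \emph{sublinear time}. A symmetric $n\times n$ matrix $A$ is
$s$-locally positive semidefinite (PSD) if all of its $s\times s$ principal
submatrices are PSD. For $s\ge k+1$, we give an algorithm that runs in
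$n\cdot\poly(k\log n/\epsilon)$ time and returns a rank-$k$ matrix $B$ with
$\norm{A-B}_F^2\le(1+\epsilon)\norm{A-A_k}_F^2$, where $A_k$ is an optimal rank-$k$
approximation. For $s\le k$, we prove that every constant factor approximation
requires $\Omega(n^2)$ entries. The threshold is thus exactly $k+1$, and depends on
neither $n$ nor $\epsilon$. Once $s\ge 2k$, our algorithm reads
$O(nk/\epsilon+nk\log^2n+k^2/\epsilon^4)$ entries, which nearly matches the
$\Omega(nk/\epsilon)$ lower bound for matrices that are PSD outright. Earlier
algorithms with this guarantee rely on the square root $A^{1/2}$. Our inputs need not
have one, and even $A_k$ may be indefinite. We also obtain sublinear time algorithms
for spectral norm error, fractional entrywise powers of kernel matrices, and locally
Euclidean distance matrices.
\end{abstract}

\section{Introduction}

Low-rank approximation replaces an $n\times n$ matrix $A$ by a product of two thin
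factors. In its standard form, the problem is to find a matrix $B$ of rank at most
$k$ such that
\begin{equation}\label{eq:goal}
\norm{A-B}_F^2\le(1+\epsilon)\norm{A-A_k}_F^2,
\end{equation}
where $A_k$ is the truncated singular value decomposition. Sketching solves this
problem in little more than the time needed to read $A$ \cite{CW13}. For general
matrices reading $A$ cannot be avoided, since one overlooked entry may be larger than
the entire right side of \eqref{eq:goal}.

Musco and Woodruff \cite{MW17} discovered that positive semidefinite (PSD) matrices
are an exception. They achieve \eqref{eq:goal} from $\tilde O(nk/\epsilon^{2.5})$
entries of any PSD matrix, and prove that $\Omega(nk/\epsilon)$ entries are needed.
Bakshi, Chepurko, and Woodruff \cite{BCW20} lowered the upper bound to
$\tilde O(nk/\epsilon)$. Both results extend to squared Euclidean distance matrices,
which are rank two modifications of negated PSD matrices \cite{BW18,BCW20}.

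\subsection{Low-rank Approximation of Locally Positive Semidefinite Matrices}

The explanation that \cite{MW17} offers for this phenomenon is local. A large entry
$A_{ij}$ forces $A_{ii}$ or $A_{jj}$ to be large, so the diagonal gives it away. This
uses only the $2\times2$ principal submatrices of $A$. The proofs in
\cite{MW17,BCW20} are global. They sample by the ridge leverage scores of $A^{1/2}$
\cite{MM17}, and they apply matrix concentration to its columns. There is a natural
hierarchy of assumptions between the one in the explanation and the one in the
proofs.

\begin{definition}[Local Positivity]
A symmetric matrix is \emph{$s$-locally PSD} if each of its principal submatrices of
order at most $s$ is PSD.
\end{definition}

These matrices have been studied as relaxations of the PSD cone in optimization
\cite{BDMS20,BDSS20}. They include the matrices of pairwise moments of variables that
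have consistent joint distributions only $s$ at a time, as in the Sherali--Adams
hierarchy. They also arise from fractional powers of kernels and from distances that
are Euclidean on small subsets (Section \ref{sec:ext}). We ask:
\begin{center}
\emph{How large must $s$ be for \eqref{eq:goal} to be achievable in sublinear time?}
\end{center}
To our knowledge this question has not been considered. It makes concrete the
suggestion in \cite{MW17} that some parameter of a matrix, less restrictive than
semidefiniteness, might govern how many of its entries have to be read.

The closest known results give additive error. Bhattacharjee, Epperly, Musco, and
Tian \cite{BEMT26} sample a column of a PSD matrix with probability proportional to
its squared norm in $O(n)$ expected time. Their sampler needs only
$A_{ij}^2\le A_{ii}A_{jj}$, and it leads to error
$\norm{A-A_k}_F^2+\epsilon\norm{A}_F^2$. The algorithms for corrupted PSD matrices in
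\cite{BCW20,BEMT26} also incur error proportional to $\norm{A}_F^2$, which can exceed
$\norm{A-A_k}_F^2$ by an arbitrary factor.

\subsection{Our Results}

We show that the answer is exactly $s=k+1$. For any $s\ge k+1$, our algorithm
achieves \eqref{eq:goal} with probability $9/10$ on every $s$-locally PSD matrix. It
runs in $n\cdot\poly(k\log n/\epsilon)$ time and reads
\[
O\left(\frac{s}{s-k}\cdot nk\left(\frac1\epsilon+\log^2n\right)
+\frac{k^2}{\epsilon^4}\right)
\]
entries (Theorem \ref{thm:main}). We assume nothing about incoherence, conditioning,
or the number and size of the negative eigenvalues.

One step lower in the hierarchy, the problem is as hard as it is for general
matrices. If $s=k$, then guaranteeing $\norm{A-B}_F^2\le\alpha\norm{A-A_k}_F^2$ takes
$\Omega(n^2/\alpha^2)$ entries. If $s<k$, it takes $\Omega(n^2)$ entries however large
$\alpha$ is (Theorem \ref{thm:lower}). In particular, positivity of the $2\times2$
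submatrices is enough for rank one approximation and is not enough for rank two.

For $s\ge2k$ the factor $s/(s-k)$ is at most $2$. PSD matrices are $s$-locally PSD for
all $s$, so the $\Omega(nk/\epsilon)$ lower bound of \cite{MW17}, valid for
$k/\epsilon=o(n)$, applies to our problem. Our query bound is then optimal up to a
$\log^2n$ factor when $\epsilon\ge(k/n)^{1/3}$, and up to a constant factor if also
$\epsilon\le1/\log^2n$. In this range, positivity of the submatrices of order larger
than $2k$ is of essentially no help. Table \ref{tab:results} compares the bounds.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Source}&\textbf{Input}&\textbf{Entries Read}&\textbf{Error}\\\hline
\cite{MW17}&PSD&$\tilde O(nk/\epsilon^{2.5})$&factor $1+\epsilon$\\\hline
\cite{BCW20}&PSD&$\tilde O(nk/\epsilon)$&factor $1+\epsilon$\\\hline
\cite{BEMT26}&PSD&$O(nk/\epsilon^2)$&additive $\epsilon\norm{A}_F^2$\\\hline
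\multicolumn{4}{|c|}{\textbf{Our Results}}\\\hline
Theorem \ref{thm:main}&$2k$-locally PSD&$\tilde O(nk/\epsilon)$&factor $1+\epsilon$\\\hline
Theorem \ref{thm:main}&$(k+1)$-locally PSD&$\tilde O(nk^2/\epsilon)$&factor $1+\epsilon$\\\hline
Theorem \ref{thm:lower}&$k$-locally PSD&$\Omega(n^2/\alpha^2)$&factor $\alpha$\\\hline
Theorem \ref{thm:lower}&$(k-1)$-locally PSD&$\Omega(n^2)$&any finite factor\\\hline
\end{tabular}
\caption{Query complexity of rank-$k$ approximation in squared Frobenius norm. Terms
of lower order in $n$ are omitted, and $\tilde O$ hides logarithmic factors.}
\label{tab:results}
\end{table}

\subsection{Algorithm Overview}

We keep a rank-$k$ approximation $B$ and improve it in rounds. Let
$F=\norm{A-B}_F^2$. By the theory of adaptive sampling \cite{FKV04,DRVW06}, we make
progress if we can sample columns of $A-B$ according to their squared norms. The
rejection sampler of \cite{BEMT26} does this given a good upper bound on the entries.
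However, $A-B$ has no positivity, so its diagonal provides no such bound.

We get a bound from Gaussian elimination. Eliminating one index of an $s$-locally PSD
matrix uses up one unit of locality. After eliminating a set $S$ of $s-2$
\emph{pivots}, the Schur complement $R$ still has $R_{ij}^2\le R_{ii}R_{jj}$. Since
$A-B$ differs from $R$ by a known low-rank matrix, we can then draw a column of $A-B$
with about $1+(\tr R)^2/F$ queries.

The first difficulty is to find pivots with $\tr R$ close to $\sqrt{nF}$. Leverage
score sampling takes at least $k\log k$ pivots, which is more than we may eliminate.
We use such a sample only as a pool of candidates. The submatrix $H$ on the pool is
usually indefinite, so we replace it with a PSD upper bound $|H|+\theta I$. We then
choose $s-2$ pivots for that matrix by the column selection theorem of Guruswami and
Sinop \cite{GS12}. We prove that these pivots are good for all of $A$: for every
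$\rho\le s-2$,
\begin{equation}\label{eq:overview}
\E(\tr R)^2=O\left(n\left(\frac{s-1}{s-1-\rho}\right)^2
\left(\norm{A-A_\rho}_F^2+F\right)\right).
\end{equation}
Using an approximate eigenspace to guide the choice of pivots is an idea that also
appears, for PSD matrices, in \cite{CK24}.

The second difficulty arises at the threshold. When $s=k+1$ we have only $k-1$ pivots,
fewer than the target rank. If the $k^{th}$ singular value of $A$ is huge, then so is
$\tr R$, and we may get no samples at all. To get around this, we split the top $k$
eigenvectors of $A$ into their parts inside and outside the span of $B$. The inside
part is handled by sampling with the leverage scores of $B$, which needs no
positivity. The number of adaptive samples we need is then proportional to the squared
norm $\delta$ of the outside part, which counts the directions that $B$ has missed.

The two quantities $\delta$ and $\tr R$ cannot both be large. If $B$ has missed $j$
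directions, then the $j$ smallest of the top $k$ singular values have total squared
mass at most $F$. We can therefore take $\rho=k-j$ in \eqref{eq:overview}. Samples are
cheap whenever many of them are needed, and a round costs
$\tilde O(nk\cdot s/(s-k))$ queries. We start from a $\poly(n)$ approximation found by
local search on principal minors, so $O(\log n)$ rounds suffice.

\subsection{Some Further Intuition on Local Positivity}

One might hope that a locally PSD matrix is so close to a PSD matrix that the known
results apply. At the scale of \eqref{eq:goal} this is false. Let $J$ be the all ones
matrix of order $n/2$, and let
\[
A=I+\frac1s\begin{pmatrix}0&J\\J&0\end{pmatrix}.
\]
Every $s\times s$ principal submatrix is diagonally dominant, so $A$ is $s$-locally
PSD. Its eigenvalues are $1\pm n/(2s)$ and $1$. Thus $\norm{A-A_2}_F<\sqrt n$, while
every PSD matrix is at distance at least $n/(2s)-1$ from $A$.

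The location of the threshold has a short explanation. Removing a rank one term by
elimination costs one unit of locality. Conversely, we show that adding a suitable
rank one term \emph{gains} one unit (Lemma \ref{lem:lift}). An adversary can therefore
spend rank $s-1$ to make an arbitrary symmetric matrix with positive diagonal
$s$-locally PSD. If $s\le k$, some rank is left over, and the algorithm has to use it
on that arbitrary matrix.

\subsection{Open Questions}

We do not know whether the factor $s/(s-k)$ is necessary. For $s=k+1$ and constant
$\epsilon$, our results leave the query complexity between $\Omega(nk)$ and
$\tilde O(nk^2)$. We also do not know whether the bound $\Omega(n^2/\alpha^2)$ for
$s=k$ is tight when $\alpha$ grows with $n$. Finally, we have not optimized the
polynomial in our running time, which is larger than the
$\tilde O(n(k/\epsilon)^{\omega-1})$ achieved for PSD matrices in \cite{BCW20}.

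\subsection{Paper Outline}

\noindent\textbf{Section \ref{sec:pivot}: Pivot Selection}. We use a rank-$k$
approximation to find $s-2$ pivots whose Schur complement has small trace.

\medskip
\noindent\textbf{Section \ref{sec:sample}: Residual Sampling}. We use the resulting
entrywise bound to improve the approximation.

\medskip
\noindent\textbf{Section \ref{sec:full}: Full Algorithm}. We alternate these two steps
and prove the upper bound.

\medskip
\noindent\textbf{Section \ref{sec:lower}: Lower Bound}. We prove that $s\le k$ is not
enough.

\medskip
\noindent\textbf{Section \ref{sec:ext}: Extensions}. We treat spectral norm error,
entrywise powers, and distance matrices.

\section{Pivot Selection}\label{sec:pivot}

Throughout, $A\in\R^{n\times n}$ is symmetric with singular values
$\sigma_1\ge\dots\ge\sigma_n$, and $1\le k<n$. The matrix $A_j$ keeps the $j$
eigenvalues of largest magnitude, and $T_j=\norm{A-A_j}_F^2$. We store a symmetric
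matrix of rank at most $k$ as $B=Z\Lambda Z^T$. Here $Z\in\R^{n\times k}$ has
orthonormal columns and rows $z_i^T$, and $\Lambda$ is diagonal and possibly singular.
Given $B$, we write
\[
E=A-B,\qquad F=\norm{E}_F^2\ge T_k.
\]
Our algorithms do not know $F$. Running times count exact arithmetic operations, and
an eigendecomposition of order $d$ is charged $\poly(d)$.

For $S\subseteq[n]$, define the Nystr\"om approximation and the Schur complement
\[
\hat A^S=A_{*,S}(A_{S,S})^+A_{S,*},\qquad R^S=A-\hat A^S.
\]
The diagonal of $A$ and the columns in $S$ determine $\hat A^S$ and the diagonal of
$R^S$. Local positivity enters our upper bound through the following fact.

\begin{lemma}[Local Schur Complements]\label{lem:schur}
Let $A$ be $s$-locally PSD and let $|S|\le s-2$. For all $i,j\in[n]$ and all
$w\in\R^n$ supported on $S$,
\[
(R^S_{ij})^2\le R^S_{ii}R^S_{jj}\qquad\text{and}\qquad
0\le R^S_{ii}\le(e_i-w)^TA(e_i-w).
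\]
\end{lemma}
\begin{proof}
The principal submatrix on $S\cup\{i,j\}$ is PSD, so it is the Gram matrix of some
vectors $g_l$. Let $\Pi$ be the projection onto the orthogonal complement of
$\{g_l:l\in S\}$. Then $R^S_{ab}=\langle\Pi g_a,\Pi g_b\rangle$ for $a,b\in\{i,j\}$.
The first claim is Cauchy--Schwarz. The second holds because
$\norm{\Pi g_i}_2\le\norm{g_i-\sum_{l\in S}w_lg_l}_2$.
\end{proof}

We will apply the next result to a small PSD matrix that we construct.

\begin{lemma}[Column Selection \cite{GS12}]\label{lem:gs}
Let $G\in\R^{N\times N}$ be PSD with eigenvalues
$\lambda_1\ge\dots\ge\lambda_N$, and let $m\ge0$ be an integer. In $\poly(N)$ time one
can find $J\subseteq[N]$ with $|J|\le m$, and $W\in\R^{N\times N}$ whose rows outside
$J$ are zero, such that
\[
\tr\left((I-W)^TG(I-W)\right)\le\min_{0\le\rho\le m}\ \frac{m+1}{m+1-\rho}
\sum_{l>\rho}\lambda_l.
\]
\end{lemma}
This is the main theorem of \cite{GS12}, applied to $G^{1/2}$ with the minimizing
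integer $\rho$. The matrix $G^{1/2}W$ is the projection of $G^{1/2}$ onto the chosen
columns. The cases $\rho=0$ and $m\ge N$ are trivial.

\paragraph{Algorithm 1}\textbf{Pivots from an Approximation}

\noindent The input is $s\ge2$ and $B=Z\Lambda Z^T$.
\begin{enumerate}
\item Let $N=\lceil16k\ln(2k)\rceil$ and
$p_i=\frac{\norm{z_i}_2^2}{2k}+\frac1{2n}$. Draw $\Omega\in\R^{n\times N}$ with
independent columns, each equal to $e_i/\sqrt{Np_i}$ with probability $p_i$. Redraw
until $Z^T\Omega\Omega^TZ\succeq\frac12I$.
\item Read $A\Omega$. Set $H=\Omega^TA\Omega$,
$a=\norm{E\Omega}_F+\norm{\Omega^TE\Omega}_F$, and $\theta=a/\sqrt N$.
\item Apply Lemma \ref{lem:gs} with $m=s-2$ to $G=|H|+\theta I$, where
$|H|=(H^2)^{1/2}$. Call the result $J,W$.
\item Return the set $S\subseteq[n]$ of indices sampled by the columns of $\Omega$
in $J$.
\end{enumerate}

\begin{lemma}[Trace of the Schur Complement]\label{lem:pivot}
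Let $A$ be $s$-locally PSD and let $n\ge N$. Algorithm 1 reads $O(nk\log(2k))$
entries, runs in expected time $n\cdot\poly(k)$, and returns $S$ with $|S|\le s-2$.
There is an absolute constant $c_1$ such that for every integer $0\le\rho\le s-2$,
\[
\E(\tr R^S)^2\le c_1n\beta_\rho^2\,(T_\rho+F),\qquad\text{where }
\beta_\rho=\frac{s-1}{s-1-\rho}.
\]
\end{lemma}
\begin{proof}
The matrix $Z^T\Omega\Omega^TZ$ has mean $I$, and it is a sum of independent PSD
matrices of norm at most $2k/N$. By the matrix Chernoff bound \cite{Tro12}, a draw in
Step 1 fails with probability at most $ke^{-N/(16k)}\le1/2$. Failed draws use no
queries. This gives the bounds on queries and time.

To bound the trace, we express each index through the pool using $Z$, and then express
the pool through $S$ using $W$. Define
\[
C=\Omega^TZ(Z^T\Omega\Omega^TZ)^{-1},\qquad X=I-\Omega CZ^T,\qquad Y=(I-W)C.
\]
Then $\norm{C}_2^2\le2$. Also $Z^TX=0$, so $AX=EX$. The $i^{th}$ column of
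$X+\Omega YZ^T=I-\Omega WCZ^T$ is $e_i$ minus a vector supported on $S$. Summing the
bound of Lemma \ref{lem:schur} over these columns gives
\begin{equation}\label{eq:three}
0\le\tr R^S\le\tr(X^TEX)+2\tr(Y^T\Omega^TEXZ)+\tr(Y^THY).
\end{equation}

For the first term, we use $\norm{C}_F\le\sqrt{2k}$, $\norm{CC^T}_F\le2\sqrt k$, and
$k\le N$:
\[
\tr(X^TEX)=\tr E-2\tr(Z^TE\Omega C)+\tr(C^T\Omega^TE\Omega C)
\le\sqrt{nF}+3\sqrt N\,a.
\]
For the second term, $XZ=Z-\Omega C$, so
$\norm{\Omega^TEXZ}_F\le\sqrt2\,a=\sqrt{2N}\,\theta$. Hence
\[
2\tr(Y^T\Omega^TEXZ)\le2\sqrt{2N}\,\theta\norm{Y}_F\le2N\theta+\theta\norm{Y}_F^2.
\]
Since $H+\theta I\preceq G$, the last two terms of \eqref{eq:three} add up to at most
\begin{align*}
2N\theta+\tr(Y^TGY)&\le2N\theta+2\tr\left((I-W)^TG(I-W)\right)\\
&\le2N\theta+2\beta_\rho\Big(N\theta+\sum_{l>\rho}\sigma_l(H)\Big).
\end{align*}
Let $b=\norm{\Omega^T(A-A_\rho)\Omega}_F$. The matrix $\Omega^TA_\rho\Omega$ has rank
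at most $\rho$, so $\sum_{l>\rho}\sigma_l(H)\le\sqrt N\,b$. As $N\theta=\sqrt N\,a$
and $\beta_\rho\ge1$, we obtain
\begin{equation}\label{eq:trace}
\tr R^S\le\sqrt{nF}+7\beta_\rho\sqrt N\,a+2\beta_\rho\sqrt N\,b.
\end{equation}

For a fixed matrix $L$, a single draw of $\Omega$ satisfies
$\E\norm{L\Omega}_F^2=\norm{L}_F^2$ and
\[
\E\norm{\Omega^TL\Omega}_F^2=\frac{N-1}{N}\norm{L}_F^2
+\frac1N\sum_i\frac{L_{ii}^2}{p_i}\le\frac{3n}{N}\norm{L}_F^2.
\]
Conditioning on success in Step 1 at most doubles these expectations. Therefore
$\E[Na^2]\le16nF$ and $\E[Nb^2]\le6nT_\rho$. Squaring \eqref{eq:trace} and taking
expectations proves the lemma.
\end{proof}

\section{Residual Sampling}\label{sec:sample}

In this section $A$ is an arbitrary symmetric matrix. Along with $B$, we are given a
symmetric matrix $\hat A$ of rank $O(k)$ in factored form, and numbers $r_i\ge0$ with
\begin{equation}\label{eq:env}
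(A-\hat A)_{ij}^2\le r_ir_j\quad\text{for all }i,j.
\end{equation}
Let $\tau=\sum_ir_i$, so that $\norm{A-\hat A}_F\le\tau$. By Lemma \ref{lem:schur},
Algorithm 1 supplies such a pair, namely $\hat A=\hat A^S$ and $r_i=R^S_{ii}$.

Let $V=[v_1,\dots,v_k]$ contain the orthonormal eigenvectors that define $A_k$. We
measure how much of their span $B$ has missed by
\[
\delta=\norm{(I-ZZ^T)V}_F^2\in[0,k].
\]
This quantity appears only in the analysis.

Step 2 below is the rejection sampler of \cite{BEMT26}, with a proposal distribution
adapted to the indefinite residual $E$. Steps 3--5 look for an approximation whose rows
and columns lie in one small subspace, as in \cite{CW17,BCW20}.

\paragraph{Algorithm 2}\textbf{Improving an Approximation}

\noindent The input is $B$, $\hat A$, $r$, an accuracy $\eta\in(0,1]$, and an integer
$M\ge t$, where $t=\lceil176k/\eta\rceil$.
\begin{enumerate}
\item Select $t$ column indices independently, taking $j$ with probability
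$\norm{z_j}_2^2/k$.
\item Let $D=\hat A-B$ and $u_{ij}=2r_ir_j+2D_{ij}^2$. If $u\ne0$, repeat the
following $M$ times: draw $(i,j)$ with probability proportional to $u_{ij}$, read
$A_{ij}$, and accept with probability $E_{ij}^2/u_{ij}$. Select the indices $j$ of the
first $t$ accepted pairs, or of all accepted pairs if there are fewer.
\item Read the selected columns of $A$. Let $Q\in\R^{n\times d}$ be an orthonormal
basis for the span of these columns and those of $Z$. Write $q_i^T$ for its rows, and
set $\ell_i=\norm{q_i}_2^2/d$.
\item Draw $\lceil(16d/\eta)^2\rceil$ independent pairs $(i,j)$ with probabilities
$\ell_i\ell_j$, and average the matrices
$E_{ij}(q_iq_j^T+q_jq_i^T)/(2\ell_i\ell_j)$. Add $Q^TBQ$ and call the result
$\tilde K$.
\item Return $B'=Q\tilde K_kQ^T$.
\end{enumerate}

\begin{lemma}[Progress in One Round]\label{lem:improve}
Assume \eqref{eq:env}. Algorithm 2 reads $O(M+nk/\eta+k^2/\eta^4)$ entries, runs in
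$(n+M)\cdot\poly(k\log n/\eta)$ time, and returns a symmetric $B'$ of rank at most $k$
with
\[
\E\norm{A-B'}_F^2\le T_k+\eta F+\frac{96\,\delta\tau^2}{M}.
\]
\end{lemma}

It is essential that the last term contains $\delta$ and not $k$. We first show that
the span of $Q$ nearly contains $A_k$.

\begin{lemma}\label{lem:span}
Let $P=QQ^T$ and $\xi=\norm{(I-P)A_k}_F^2$. Then
$\E\xi\le\eta F/8+24\,\delta\tau^2/M$.
\end{lemma}
\begin{proof}
If $F=0$ then $\xi=0$, so assume $F>0$. The span of $Q$ contains the range of $B$, and
hence it contains the selected columns of $E$. With $V_\perp=(I-ZZ^T)V$, we have
\begin{equation}\label{eq:split}
\xi=\norm{(I-P)EV}_F^2\le2\norm{(I-P)EZ}_F^2+2\norm{(I-P)EV_\perp}_F^2.
\end{equation}

We use the usual variance bound for sampled matrix products \cite{DKM06}. Fix a matrix
$Y$ with rows $y_j^T$. Suppose that $m\ge1$ of the selected indices are independent
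draws from a distribution $\pi$, and that $\pi_j>0$ whenever $Ee_jy_j^T\ne0$. The
average of $Ee_jy_j^T/\pi_j$ over these draws has mean $EY$, and its columns lie in the
span of $Q$. Thus
\begin{equation}\label{eq:var}
\E\norm{(I-P)EY}_F^2\le\frac1m\sum_{j:\,\pi_j>0}
\frac{\norm{Ee_j}_2^2\norm{y_j}_2^2}{\pi_j}.
\end{equation}
Applied to Step 1 with $Y=Z$, this gives $\E\norm{(I-P)EZ}_F^2\le kF/t$.

Next consider Step 2. Since $E=(A-\hat A)+D$, we have $E_{ij}^2\le u_{ij}$, so the
acceptance probabilities are valid. Moreover
\[
U:=\sum_{i,j}u_{ij}=2\tau^2+2\norm{D}_F^2\le6\tau^2+4F.
\]
The number $\nu$ of accepted pairs is binomial with parameters $M$ and $F/U$.
Conditioned on which trials accept, the accepted indices $j$ are independent with
distribution $\pi_j=\norm{Ee_j}_2^2/F$. Let $m=\min(\nu,t)$. If $m\ge1$, then
\eqref{eq:var} bounds the conditional expectation of $\norm{(I-P)EV_\perp}_F^2$ by
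$\delta F/m$. If $m=0$, we use $\norm{EV_\perp}_F^2\le\delta F$. In both cases the bound
is at most $2\delta F/(m+1)$.

A binomial variable with parameters $M$ and $p$ has $\E[1/(\nu+1)]\le1/(Mp)$. Hence
\[
\E\norm{(I-P)EV_\perp}_F^2\le2\delta F\left(\frac1t+\frac{U}{MF}\right).
\]
Substituting into \eqref{eq:split}, and using $\delta\le k$ and $M\ge t$, gives
$\E\xi\le22kF/t+24\delta\tau^2/M$. The choice of $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:improve}]
Write $\bar P=I-P$. We have
$\norm{A_k-PA_kP}_F^2=\norm{\bar PA_k}_F^2+\norm{PA_k\bar P}_F^2\le2\xi$. Also
$A_k-PA_kP=\bar PA_k+A_k\bar P-\bar PA_k\bar P$. The first two terms on the right are
orthogonal to $A-A_k$ in the trace inner product, because $A_k(A-A_k)=0$. So
\[
\left|\langle A-A_k,\,A_k-PA_kP\rangle\right|
\le\sigma_{k+1}\sum_{l\le k}\sigma_l\norm{\bar Pv_l}_2^2\le\xi.
\]
Together these bounds give
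\begin{equation}\label{eq:twosided}
\norm{A-PA_kP}_F^2\le T_k+4\xi.
\end{equation}

Let $K=Q^TAQ$ and $\Delta=\tilde K-K$. Given $Q$, each matrix averaged in Step 4 has
mean $Q^TEQ$, and its expected squared Frobenius norm is at most $d^2F$. Hence
$\E\norm{\Delta}_F^2\le\eta^2F/256$. By the optimality of $\tilde K_k$ and of $K_k$,
\[
\norm{K-\tilde K_k}_F\le\norm{K-K_k}_F+2\norm{\Delta}_F,\qquad
\norm{K-K_k}_F\le\norm{Q^TEQ}_F\le\sqrt F.
\]
For every $X$ we have $\norm{A-QXQ^T}_F^2=\norm{A-PAP}_F^2+\norm{K-X}_F^2$. Among
matrices of rank at most $k$ this is minimized by $K_k$, and $Q^TA_kQ$ is one such
matrix. Therefore
\[
\norm{A-B'}_F^2\le\norm{A-PA_kP}_F^2+4\sqrt F\norm{\Delta}_F+4\norm{\Delta}_F^2.
\]
The last two terms have total expectation at most $\eta F/2$. The error bound now
follows from \eqref{eq:twosided} and Lemma \ref{lem:span}.

The query bound holds because $d\le k+2t$. For the running time, the only issue is
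sampling from $u$. This distribution is a mixture of a product distribution and the
distribution proportional to $D_{ij}^2$. Write $D_{ij}=x_i^Ty_j$ with
$x_i,y_j\in\R^{O(k)}$. Build a balanced binary tree on $[n]$, and store at each node
the sum of $y_jy_j^T$ over its leaves. The mass of row $i$ below a node is then a
quadratic form in $x_i$. After $O(nk^2)$ preprocessing, we draw $i$ by its total mass
and find $j$ by descending the tree, in $O(k^2\log n)$ time per sample.
\end{proof}

\section{Full Low-Rank Approximation Algorithm}\label{sec:full}

Each round of our algorithm calls Algorithm 1 and then Algorithm 2. To make the number
of rounds independent of the condition number, we need a crude relative-error starting
point. The following lemma is proved in Appendix \ref{app:init}.

\begin{lemma}[Initialization]\label{lem:init}
Let $A$ be $(k+1)$-locally PSD. There is a deterministic algorithm that reads
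$O(nk\log n)$ entries, runs in $n\cdot\poly(k\log n)$ time, and returns a symmetric
$B$ of rank at most $k$ with $|A_{ij}-B_{ij}|\le7k\,\sigma_{k+1}$ for all $i,j$.
\end{lemma}

\paragraph{Algorithm 3}\textbf{Locally PSD Low-Rank Approximation}
\begin{enumerate}
\item If $n<\lceil16k\ln(2k)\rceil$, read $A$ and return $A_k$. Otherwise replace $s$
by $\min(s,2k)$, set $\gamma=s/(s-k)$, and read the diagonal of $A$.
\item Initialize $B$ using Lemma \ref{lem:init}.
\item Set $\eta=1/4$ and repeat $\lceil\log_2(49k^2n^2)\rceil$ times:
\begin{enumerate}
\item Run Algorithm 1 on $B$ to obtain $S$.
\item Run Algorithm 2 with $\hat A=\hat A^S$, $r_i=R^S_{ii}$, accuracy $\eta$, and
$M=\lceil c\gamma nk/\eta\rceil$. Replace $B$ by its output.
\end{enumerate}
\item Perform (a) and (b) once more with $\eta=\epsilon/60$, and return $B$.
\end{enumerate}

\begin{theorem}[Sublinear Time Approximation of Locally PSD Matrices]\label{thm:main}
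Let $s\ge k+1$ and $\epsilon\in(0,1]$, and let $c$ be a sufficiently large absolute
constant. On any $s$-locally PSD $A\in\R^{n\times n}$, Algorithm 3 reads
\[
O\left(\frac{s}{s-k}\cdot nk\left(\frac1\epsilon+\log^2n\right)
+\frac{k^2}{\epsilon^4}\right)
\]
entries and runs in expected time $n\cdot\poly(k\log n/\epsilon)$. It returns a
symmetric $B$ of rank at most $k$, in factored form, such that with probability at
least $9/10$,
\[
\norm{A-B}_F^2\le(1+\epsilon)\norm{A-A_k}_F^2.
\]
\end{theorem}

The link between Lemmas \ref{lem:pivot} and \ref{lem:improve} is the following
tradeoff between the number of missed directions and the quality of the pivots.

\begin{lemma}[Missed Directions]\label{lem:trade}
Let $k+1\le s\le2k$ and $\gamma=s/(s-k)$. For every $B=Z\Lambda Z^T$ there is an
integer $0\le\rho\le k-1$ with
\[
\delta\,\beta_\rho^2\,(T_\rho+F)\le12\gamma kF.
\]
\end{lemma}
\begin{proof}
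Let $\delta_l=\norm{(I-ZZ^T)v_l}_2^2$. These numbers lie in $[0,1]$ and sum to
$\delta$. Since $(I-ZZ^T)B=0$,
\begin{equation}\label{eq:missed}
\sum_{l\le k}\delta_l\sigma_l^2=\norm{(I-ZZ^T)EV}_F^2\le F.
\end{equation}
Take $j=\max(1,\lfloor\delta\rfloor)$ and $\rho=k-j$.

If $\delta\ge1$, the left side of \eqref{eq:missed} is at least
$\sigma_{\rho+1}^2+\dots+\sigma_k^2$. So $T_\rho\le T_k+F\le2F$, and since
$\delta\le2j$ we get $\delta(T_\rho+F)\le6jF$. If $\delta<1$, then \eqref{eq:missed}
gives $\delta\sigma_k^2\le F$, and so
$\delta(T_\rho+F)=\delta(\sigma_k^2+T_k+F)\le3F\le6jF$.

Finally, $s-1-\rho=(s-k)+j-1\ge\max(s-k,j)$. Hence
\[
j\beta_\rho^2\le\frac{js^2}{(s-k)j}=\gamma s\le2\gamma k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If Step 1 returns, it has read $O(nk\log(2k))$ entries and its answer is exact.
Otherwise, $A$ is still $s$-locally PSD for the new value of $s$, and $s/(s-k)$ has at
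most doubled.

Consider one round, and condition on the matrix $B$ at its start. This fixes $F$,
$\delta$, and the integer $\rho\le k-1\le s-2$ of Lemma \ref{lem:trade}. By
Lemma \ref{lem:schur}, condition \eqref{eq:env} holds with $\tau=\tr R^S$. Lemmas
\ref{lem:pivot} and \ref{lem:trade} give $\E[\delta\tau^2]\le12c_1\gamma nkF$. If
$c\ge\max(176,1152c_1)$, then $M\ge t$ and Lemma \ref{lem:improve} yields
\begin{equation}\label{eq:rec}
\E\norm{A-B'}_F^2\le T_k+2\eta F.
\end{equation}

After Step 2 we have $F\le49k^2n^2T_k$. Iterating \eqref{eq:rec} with $\eta=1/4$ shows
that after Step 3,
\begin{equation}\label{eq:const}
\E F\le2T_k+T_k=3T_k.
\end{equation}
One more use of \eqref{eq:rec} shows that the output has $\E[F-T_k]\le\epsilon T_k/10$.
Since $F-T_k\ge0$, Markov's inequality gives the error guarantee. If $T_k=0$, the
output is exact with probability one.

Step 2 reads $O(nk\log n)$ entries. Each of the $O(\log n)$ rounds in Step 3 reads
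$O(nk\log(2k)+\gamma nk)$ entries. Step 4 reads
$O(nk\log(2k)+\gamma nk/\epsilon+k^2/\epsilon^4)$ entries. Adding these gives the query
bound. The time bound follows in the same way, using $\gamma\le k+1$.
\end{proof}

\section{Query Lower Bound}\label{sec:lower}

We now show that the condition $s\ge k+1$ cannot be weakened. This remains true if the
output may have any rank and the approximation factor is large.

\begin{theorem}\label{thm:lower}
Let $1\le s\le k<n$ and $\alpha\ge1$. Suppose that an adaptive randomized algorithm,
on every $s$-locally PSD $A\in\R^{n\times n}$, returns with probability at least $2/3$
a matrix $B$ with $\norm{A-B}_F^2\le\alpha\norm{A-A_k}_F^2$. Then on some such input,
the expected number of entries it reads is
\begin{enumerate}
\item[(a)] $\Omega(n^2/\alpha^2)$, if $s=k$ and $\alpha\le n-2$;
\item[(b)] $\Omega(n^2)$, if $s<k$.
\end{enumerate}
The implied constants are absolute.
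\end{theorem}

\subsection{Trading Rank for Positivity}

For $s=1$ the off-diagonal entries are unconstrained, and it is easy to hide a small
clique among them. We reduce every other value of $s$ to this case by adding a fixed
matrix of rank $s-1$. The same matrix is added wherever the clique lies, so it reveals
nothing about the location.

\begin{lemma}[Lifting]\label{lem:lift}
Let $1\le t<n$. Let $\mathcal F$ be a finite family of symmetric $n\times n$ matrices
whose principal submatrices of order $t$ are all positive definite. There is a vector
$u\in\R^n$ such that, for every $X\in\mathcal F$, all principal submatrices of
$X+uu^T$ of order $t+1$ are positive definite.
\end{lemma}
\begin{proof}
Let $u_i=\Gamma^i$ for a large number $\Gamma$. Fix $X\in\mathcal F$ and a set $J$ of
$t+1$ indices. Let $a=\max J$ and $J'=J\setminus\{a\}$. On vectors $x$ supported on
$J$, we use the coordinates $x_{J'}$ and $y=u^Tx$. This change of variables is
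invertible, with
\[
x_a=\Gamma^{-a}y-\sum_{i\in J'}\Gamma^{i-a}x_i.
\]
All coefficients on the right tend to zero as $\Gamma\to\infty$. In the new
coordinates, the quadratic form $x^T(X+uu^T)x=y^2+x^TXx$ therefore converges to
$y^2+x_{J'}^TX_{J',J'}x_{J'}$. The limit is positive definite, so the form is positive
definite for all large $\Gamma$. There are finitely many pairs $(X,J)$, so one value of
$\Gamma$ works for all of them.
\end{proof}

\subsection{Lower Bound for Low-Rank Approximation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $h=\lfloor\alpha\rfloor+2$ in case (a), and let $h=2$ in case (b). For a set
$\mathcal C$ of $h$ indices, let $\mathbf 1_{\mathcal C}$ be its indicator vector. Let
$X_{\mathcal C}$ be $\mathbf 1_{\mathcal C}\mathbf 1_{\mathcal C}^T$ with its diagonal
set to zero.

Fix a small $\zeta>0$. The matrices $\zeta I$ and $\zeta I+X_{\mathcal C}$ have
positive diagonals. Applying Lemma \ref{lem:lift} $s-1$ times gives a single matrix
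$L$ of rank at most $s-1$ such that
\[
A^0=L+\zeta I\qquad\text{and}\qquad A^{\mathcal C}=L+\zeta I+X_{\mathcal C}
\]
are $s$-locally PSD for every $\mathcal C$.

The optimal rank-$k$ error of $A^0$, in Frobenius norm, is at most $\zeta\sqrt n$. In
case (a), $L+\mathbf 1_{\mathcal C}\mathbf 1_{\mathcal C}^T$ has rank at most $k$, so
the optimal error of $A^{\mathcal C}$ is at most $\sqrt h+\zeta\sqrt n$. In case (b),
$L+X_{\mathcal C}$ has rank at most $s+1\le k$, so that error is at most
$\zeta\sqrt n$. If one matrix $B$ were a valid answer for both $A^0$ and
$A^{\mathcal C}$, the triangle inequality would give
\[
\sqrt{h(h-1)}=\norm{X_{\mathcal C}}_F\le
\begin{cases}
\sqrt{\alpha h}+2\zeta\sqrt{\alpha n}&\text{in case (a),}\\
2\zeta\sqrt{\alpha n}&\text{in case (b).}
\end{cases}
\]
In case (a) we have $h-1>\alpha$. So in both cases we can choose $\zeta$ small enough
that this inequality fails.

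Run the algorithm on $A^0$ and on $A^{\mathcal C}$ with the same random bits. With
probability at least $1/3$ both runs succeed, and then their outputs differ. This can
happen only if the run on $A^0$ reads an off-diagonal entry in
$\mathcal C\times\mathcal C$. Now let $\mathcal C$ be uniformly random, and let $q$ be
the expected number of entries read on $A^0$. A union bound gives
\[
\frac13\le q\cdot\frac{h(h-1)}{n(n-1)},
\]
which proves both claims.
\end{proof}

Lemma \ref{lem:lift} produces very large entries. These are not needed when $\alpha<2$
is fixed. Take $h=2$ and $\zeta=1/\poly(n)$, and use only the sets
$\mathcal C=\{i,j\}$ with $i\le n/2<j$. Let $L_{ab}=\mu\sum_{l=0}^{s-2}(ab)^l$ for
$a,b\le n/2$, and let $L$ be zero elsewhere. Then $L$ is PSD of rank at most $s-1$, so
we need only check submatrices that contain both $i$ and $j$. Such a submatrix of order
$s$ has at most $s-1$ indices in the first half. On those indices $L/\mu$ is the Gram
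matrix of linearly independent integer Vandermonde vectors. Its determinant is at least
$1$, so its least eigenvalue is at least $n^{-O(s^2)}$. For a suitable
$\mu=n^{O(s^2)}$, the quadratic form of the submatrix is thus at least
$x_i^2/\zeta+\zeta x_j^2+2x_ix_j\ge0$. The proof above now gives an $\Omega(n^2)$ bound
with entries of $O(k^2\log n)$ bits.

\section{Extensions}\label{sec:ext}

\subsection{Spectral Norm Error Bounds}

The spectral norm guarantee of \cite{MW17} also holds under local positivity. We use
the standard reduction to Frobenius norm error \cite{Gu15,MW17}.

\begin{corollary}[Spectral Norm Error]
Let $A$ be $(k+1)$-locally PSD. In expected time $n\cdot\poly(k\log n/\epsilon)$ one
can find $B$ of rank at most $k$ such that, with probability at least $9/10$,
\[
\norm{A-B}_2^2\le\norm{A-A_k}_2^2+\frac\epsilon k\norm{A-A_k}_F^2.
\]
\end{corollary}
\begin{proof}
Run Algorithm 3 with accuracy $\epsilon/k$. Weyl's inequality gives
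$\sigma_i(A-B)\ge\sigma_{i+k}(A)$ for all $i$. Hence
$\norm{A-B}_2^2-\sigma_{k+1}^2\le\norm{A-B}_F^2-T_k$.
\end{proof}

\subsection{Fractional Powers of Kernel Matrices}

FitzGerald and Horn \cite{FH77} proved that if a PSD matrix of order $s$ has
nonnegative entries, then raising every entry to a real power $p>0$ preserves
semidefiniteness whenever $p\ge s-2$. They also showed that this can fail for every
non-integer $p<s-2$. A fractional power of a large kernel matrix is therefore
$(\lfloor p\rfloor+2)$-locally PSD, although it need not be PSD. Theorem
\ref{thm:main} immediately gives the following.

\begin{corollary}[Entrywise Powers]
Let $K\in\R^{n\times n}$ be PSD with nonnegative entries. Let $p>0$ be real with
$p\ge k-1$, and let $A_{ij}=K_{ij}^p$. Then \eqref{eq:goal} can be achieved with
probability $9/10$ from $n\cdot\poly(k\log n/\epsilon)$ entries of $K$.
\end{corollary}

\subsection{Locally Euclidean Distance Matrices}

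The relative-error algorithms for distance matrices in \cite{BW18,BCW20} assume that
all $n$ points have a common Euclidean embedding. It is enough that small subsets have
embeddings of their own.

\begin{theorem}[Sublinear Time Approximation of Distance Matrices]
Let $A\in\R^{n\times n}$ and $\epsilon\in(0,1]$. Suppose that for every set $J$ of at
most $2k+5$ indices there are vectors $(x_i)_{i\in J}$ with
$A_{ij}=\norm{x_i-x_j}_2^2$ for all $i,j\in J$. Then \eqref{eq:goal} can be achieved
with probability $9/10$ from $O(nk/\epsilon+nk\log^2n+k^2/\epsilon^4)$ entries, in
expected time $n\cdot\poly(k\log n/\epsilon)$.
\end{theorem}
\begin{proof}
We may assume $n\ge\lceil16(k+2)\ln(2k+4)\rceil$, since otherwise we can read all of
$A$. Read the first column, and set $L_{ij}=A_{i1}+A_{j1}$ and $G=L-A$. In an
embedding of a set that contains the index $1$, we have
$G_{ij}=2\langle x_i-x_1,x_j-x_1\rangle$. So $G$ is $s$-locally PSD with $s=2k+4$, and
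each of its entries costs one query. As $L$ has rank at most two,
$\norm{G-G_{k+2}}_F^2\le T_k$, where $T_k$ still refers to $A$.

Run Steps 1--3 of Algorithm 3 on $G$ with rank $k+2$. By \eqref{eq:const}, the result
$B_G$ has $\E\norm{G-B_G}_F^2\le3T_k$. Then run Algorithm 1 on $G$ and $B_G$ to get
$S$, and let $r$ be the diagonal of $G-\hat G^S$. For $\rho=k+2$ we have
$\beta_\rho\le3$, so Lemma \ref{lem:pivot} gives $\E\tau^2=O(nT_k)$.

The matrix $\hat A=L-\hat G^S$ satisfies \eqref{eq:env} by Lemma \ref{lem:schur}. The
matrix $B=(L-B_G)_k$ has $\norm{A-B}_F\le\sqrt{T_k}+2\norm{G-B_G}_F$, so
$\E F=O(T_k)$. Apply Algorithm 2 to $A$ with $\eta=\Theta(\epsilon)$ and
$M=\Theta(nk/\epsilon)$. Since $\delta\le k$, Lemma \ref{lem:improve} bounds the
expected excess error by $\epsilon T_k/10$ for suitable constants. Markov's inequality
completes the proof, and the costs add up as in Theorem \ref{thm:main}.
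\end{proof}

\appendix
\section{Initialization via Locally Maximal Volume}\label{app:init}

We adapt the maximal volume argument of Goreinov and Tyrtyshnikov \cite{GT01}, using
exchanges of the kind applied to PSD matrices by Gu and Miranian \cite{GM04}. One extra
step is needed. We take $k$ pivots, while Lemma \ref{lem:schur} allows only $k-1$, so
we apply that lemma with each pivot removed in turn. We write $S-e+i$ for
$(S\setminus\{e\})\cup\{i\}$, and $\det(S)$ for $\det A_{S,S}$.

\begin{proof}[Proof of Lemma \ref{lem:init}]
Read the diagonal and start with $S=\emptyset$. For $t=1,\dots,k$, let $\pi_t$ be the
largest diagonal entry of $R^S$. At this point $|S|=t-1\le k-1$, so by
Lemma \ref{lem:schur} all entries of $R^S$ are at most $\pi_t$ in magnitude. If
$\pi_t=0$, return $\hat A^S$, which equals $A$. Otherwise add the maximizing index to
$S$ and read its column.

At step $t$ the matrix $\hat A^S$ has rank $t-1$, so $\sigma_t\le n\pi_t$. Thus the
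final set satisfies
\[
\det(S)=\pi_1\cdots\pi_k\ge n^{-k}\sigma_1\cdots\sigma_k.
\]
Now, while some $e\in S$ and $i\notin S$ have $\det(S-e+i)>2\det(S)$, make this
exchange. No minor of order $k$ exceeds $\sigma_1\cdots\sigma_k$, so there are at most
$k\log_2n$ exchanges. The diagonal and the columns in $S$ determine all the candidate
determinants. Each exchange therefore costs one new column and $n\cdot\poly(k)$ time.
When no exchange is possible, return $B=\hat A^S$.

It remains to bound the entries of $R^S$. They vanish in the rows and columns of $S$,
so fix $i,j\notin S$, possibly equal. The matrix $K=(A_{S,S})^{-1}$ is positive
definite. Let $w_i=KA_{S,i}\in\R^S$, and define $w_j$ in the same way. For each
$e\in S$, block elimination gives
\[
R^{S-e}_{ee}=\frac1{K_{ee}},\qquad R^{S-e}_{ei}=\frac{w_i(e)}{K_{ee}},\qquad
R^S_{ij}=R^{S-e}_{ij}-\frac{w_i(e)w_j(e)}{K_{ee}}.
\]
The stopping rule says that $K_{ee}R^{S-e}_{ii}=\det(S-e+i)/\det(S)\le2$, and likewise
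for $j$. Lemma \ref{lem:schur} applies to $S-e$, and it gives
\[
K_{ee}|R^{S-e}_{ij}|\le2,\qquad w_i(e)^2\le2,\qquad w_j(e)^2\le2.
\]
Hence $K_{ee}|R^S_{ij}|\le4$. Summing over $e$, we get $\norm{K}_2|R^S_{ij}|\le4k$.

Suppose $R^S_{ij}\ne0$. The submatrix of $A$ with rows $S+i$ and columns $S+j$ then has
inverse
\[
\begin{pmatrix}K&0\\0&0\end{pmatrix}
+\frac1{R^S_{ij}}\begin{pmatrix}-w_j\\1\end{pmatrix}
\begin{pmatrix}-w_i\\1\end{pmatrix}^{T},
\]
whose spectral norm is at most $(4k+2k+1)/|R^S_{ij}|$. The least singular value of a
square submatrix of order $k+1$ is at most $\sigma_{k+1}$. Therefore
$|R^S_{ij}|\le(6k+1)\sigma_{k+1}\le7k\,\sigma_{k+1}$.
\end{proof}

\end{document}
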